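\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\veps{\varepsilon}
\newcommand\cH{\mathcal{H}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{On the singular values of a large auto-covariance matrix in the ultra-dimensional regime: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\veps_{it})_{i,t\ge1}$ be an array of independent real variables with mean $0$ and variance $1$, and let $X_T$ be its $p\times p$ sample auto-covariance matrix at a fixed lag $s\ge1$, where $p\to\infty$, $T=T(p)$ and $p/T\to0$. We give a short proof of two theorems of Wang and Yao. Almost surely, the singular value distribution of $\sqrt{T/p}\,X_T$ tends to the quarter law if the fourth moments are uniformly bounded, and the largest singular value tends to $2$ if the moments of some order $4+\nu>4$ are uniformly bounded. For the first theorem, uniform integrability of the $\veps_{it}^2$ is enough. Both theorems come from one estimate: on random vectors of low degree, the truncated and symmetrised matrix acts approximately as an isometry plus its adjoint. The estimate is proved by the Cauchy--Schwarz inequality, with no enumeration of graphs.
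\end{abstract}

\section{Introduction}

Fix an integer $s\ge1$. Let $(\veps_{it})_{i,t\ge1}$ be independent real random variables with $\E\veps_{it}=0$ and $\E\veps_{it}^2=1$, and put $\veps_t=(\veps_{it})_{1\le i\le p}$. The \emph{lag-$s$ sample auto-covariance matrix} is
\begin{equation}
X_T=\frac1T\sum_{t=1}^{T}\veps_{t+s}\veps_t^\top .
\end{equation}
Its singular values describe the noise against which the factors of a high-dimensional time series have to be detected; see \citet{LY}. When $p/T\to c>0$, their limiting distribution was found by \citet{LPY} with the Stieltjes transform, and by \citet{WY16} with moments.

This paper concerns the \emph{ultra-dimensional regime}
\begin{equation}\label{regime}
p\to\infty,\qquad T=T(p),\qquad p/T\to0 .
\end{equation}
At lag $0$, the limiting spectral distribution in this regime is due to \citet{BY} and the limit of the largest eigenvalue to \citet{CP}. The corresponding two theorems for the singular values of $X_T$ are those of \citet{WY15}. Their proof expands traces over multigraphs, imports counts of isomorphism classes from earlier papers, and separates cases according to the numbers of vertices of each kind. Such an analysis is made three times: for the mean, for the variance, and for moments of growing order. Limiting distributions for linear time series were later obtained by \citet{WAP} for symmetrised auto-covariance matrices, and by \citet{BB} for symmetric polynomials in auto-covariance matrices.

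We use the normalisations
\begin{equation}\label{YAW}
Y=\sqrt{\frac Tp}\,X_T,\qquad A=YY^\top,\qquad
W=\begin{pmatrix}0&Y\\ Y^\top&0\end{pmatrix}.
\end{equation}
Thus $Y_{ij}=(pT)^{-1/2}\sum_{t\le T}\veps_{i,t+s}\veps_{jt}$, and the eigenvalues of $W$ are the singular values of $Y$ taken with both signs. Let $W$ act by multiplication on random vectors. We show that, after truncation and on vectors of low degree,
\[
W\approx R+R^*,\qquad R^*R\approx I,
\]
where $R$ raises the degree by two. The semi-circle moments of $W$ and the bound $2$ for its norm can both be read from these relations.

The closest work in method is \citet{BKNPW}. They bound the norm of a Gaussian series $\sum g_iA_i$ by splitting its multiplication operator into creation and annihilation parts and restricting to polynomials of low degree; their Section~1.3 lists related uses of the idea. Lemma~\ref{array} below is an analogue of their commutation argument, and Proposition~\ref{largek} passes from operators to traces in their way. The splitting of a general random variable into three parts is a form of quantum decomposition \citep{HO}, and our degree is that of the Hoeffding decomposition \citep{H,ES}. The realisation of the semi-circle law by a shift plus its adjoint is classical \citep{VDN}. What is added here is Lemma~\ref{key}, which treats a quadratic matrix in non-Gaussian variables and gives the bulk and the edge together.

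Section~\ref{lsd} proves almost sure convergence to the quarter law when the $\veps_{it}^2$ are uniformly integrable, which is weaker than the fourth moment condition of \citet{WY15}. Section~\ref{largest} proves that the largest singular value of $Y$ tends to $2$ almost surely under their condition of uniformly bounded moments of order $4+\nu$. No rate is required in \eqref{regime}. Two brief appendixes justify the truncation. Beyond elementary probability, we quote only the rank, McDiarmid and Hoffman--Wielandt inequalities, each stated where it is used.

\section{Limiting spectral distribution by an operator method}\label{lsd}

\begin{theorem}\label{bulk}
Assume that:
\begin{itemize}
\item[(a)] the real variables $\veps_{it}$ are independent, with mean $0$ and variance $1$, and
\begin{equation}\label{UI}
\lim_{u\to\infty}\ \sup_{i,t}\ \E\,\veps_{it}^2\one_{\{|\veps_{it}|>u\}}=0;
\end{equation}
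\item[(b)] $s\ge1$ is fixed, and $p$ and $T$ satisfy \eqref{regime}.
\end{itemize}
Then, almost surely, the empirical distribution of the singular values of $Y$ converges weakly to the quarter law $G$, whose density is $\pi^{-1}\sqrt{4-u^2}$ on $(0,2]$.
\end{theorem}

\begin{remark}
Condition \eqref{UI} holds if $\sup_{i,t}\E\veps_{it}^4<\infty$. It also holds for identically distributed entries, with no moment beyond the second.
\end{remark}

Write $F^B$ for the empirical spectral distribution of a symmetric matrix $B$. The change of variable $u\mapsto u^2$ gives an equivalent form of the theorem.

\begin{theorem}\label{bulkA}
Under (a) and (b), $F^A$ converges weakly, almost surely, to the law of the square of a semi-circle variable on $[-2,2]$. This law has density $\pi^{-1}\sqrt{1/u-1/4}$ on $(0,4]$, moments $\frac1k\binom{2k}{k-1}$ for $k\ge1$, and Stieltjes transform $-1/2+\sqrt{1/4-1/z}$ for $z\notin[0,4]$.
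\end{theorem}

Both statements follow if $F^W$ converges almost surely to the semi-circle law $\mu$ on $[-2,2]$. Fix $\gamma\in(0,1/4)$ and set
\begin{equation}\label{trunc}
K=2\big(p(T+s)\big)^\gamma,\qquad
\xi_{it}=\veps_{it}\one_{\{|\veps_{it}|\le K/2\}}-\E\,\veps_{it}\one_{\{|\veps_{it}|\le K/2\}} .
\end{equation}
By \eqref{UI}, $\eta:=\sup_{i,t}\E\,\veps_{it}^2\one_{\{|\veps_{it}|>K/2\}}\to0$. The $\xi_{it}$ are independent and centred, and
\begin{equation}\label{xi}
|\xi_{it}|\le K,\qquad 1-2\eta\le\E\xi_{it}^2\le1,\qquad \E(\veps_{it}-\xi_{it})^2\le\eta .
\end{equation}
Let $\tilde Y,\tilde A,\tilde W$ be the matrices \eqref{YAW} built from the $\xi_{it}$. We prove two assertions.
\begin{itemize}
\item[(I)] For each fixed $k\ge0$, $\ \frac1{2p}\E\tr\tilde W^k\to\int u^k\,d\mu(u)$.
\item[(II)] For each $\varphi\in C_c^1(\mathbb R)$, $\ \int\varphi\,dF^W-\E\int\varphi\,dF^W\to0$ almost surely.
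\end{itemize}
These suffice. Since $\mu$ is determined by its moments, (I) gives $\E\int\varphi\,dF^{\tilde W}\to\int\varphi\,d\mu$. By Appendix~\ref{appA}, the same holds with $W$ in place of $\tilde W$. Now apply (II) to a countable, uniformly dense family of functions $\varphi$.

\subsection{Preliminary steps and some operators}

Call a pair $x=(i,t)$ with $i\le p$ and $t\le T+s$ a \emph{site}. Let $\cH$ be the real Hilbert space of square integrable functions of the variables $\xi_x$, with $\langle f,g\rangle=\E fg$. Let $P_x$ integrate out the single variable $\xi_x$, and put $Q_x=I-P_x$. These are commuting orthogonal projections. Hence $\cH$ is the orthogonal sum of the eigenspaces of $N=\sum_xQ_x$, whose eigenvalues are nonnegative integers. We say that $f$ has \emph{degree} $m$ if $Nf=mf$; constants have degree $0$. If $\cH_d$ denotes the sum of the eigenspaces with $m\le d$, then
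\begin{equation}\label{budget}
\sum_x\|Q_xf\|^2=\langle f,Nf\rangle\le d\,\|f\|^2,\qquad f\in\cH_d .
\end{equation}

Regard $\xi_x$ as a multiplication operator. Since it is centred, $P_x\xi_xP_x=0$, and so
\begin{equation}\label{split}
\xi_x=a_x+a_x^*+b_x,\qquad a_x=P_x\xi_xQ_x=P_x\xi_x,\qquad b_x=Q_x\xi_xQ_x .
\end{equation}
Operators belonging to different sites commute, and
\begin{equation}\label{aa}
a_xa_x^*=P_x\xi_x^2P_x=(\E\xi_x^2)(I-Q_x),\qquad \|a_x\|\le1,\qquad\|b_x\|\le K .
\end{equation}
From $Q_xa_x=0$ and $a_xQ_x=a_x$ we get $Na_x=a_x(N-I)$. Thus $a_x$ lowers the degree by one and kills constants, while $a_x^*$ raises the degree by one. The operator $b_x$ commutes with $N$ and preserves the degree.

Matrices of operators act on vectors $f=(f_i)$ with entries in $\cH$, where $\|f\|^2=\sum_i\|f_i\|^2$. For such a matrix $B$, write
\[
\|B\|_{(d)}=\sup\{\|Bf\|:\ \|f\|\le1,\ \text{all } f_i\in\cH_d\}.
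\]
If $B$ does not raise degrees, then $\|B\|_{(d)}\le\|B^*\|_{(d)}$, because $\|Bf\|^2=\langle B^*Bf,f\rangle$.

\begin{lemma}\label{array}
Let $L=n^{-1/2}(a_{\alpha r})_{\alpha\le m,\,r\le n}$, where the $a_{\alpha r}$ are the operators $a_x$ of $mn$ distinct sites. With $\delta=2\eta+d/n$,
\[
\|LL^*-I\|_{(d)}\le\delta,\qquad \|L\|_{(d)}\le\|L^*\|_{(d)}\le\sqrt{1+\delta}.
\]
\end{lemma}

\begin{proof}
For a unit vector $f$ with entries in $\cH_d$,
\[
n\|L^*f\|^2=\sum_{\alpha,\beta,r}\langle f_\alpha,a_{\alpha r}a_{\beta r}^*f_\beta\rangle .
\]
If $\alpha\ne\beta$, the two operators commute. The term then equals $\langle a_{\beta r}f_\alpha,a_{\alpha r}f_\beta\rangle$ and has modulus at most $\|Q_{\beta r}f_\alpha\|\,\|Q_{\alpha r}f_\beta\|$. If $\alpha=\beta$, then by \eqref{aa} the term differs from $\|f_\alpha\|^2$ by at most $2\eta\|f_\alpha\|^2+\|Q_{\alpha r}f_\alpha\|^2$. Cauchy--Schwarz and \eqref{budget} give
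\[
\big|\,\|L^*f\|^2-1\big|\le2\eta+\frac1n\sum_{\alpha}\sum_{\beta,r}\|Q_{\beta r}f_\alpha\|^2\le\delta .
\]
Both claims follow, since $LL^*-I$ is self-adjoint and preserves the degree.
\end{proof}

\subsection{Proof of Assertion (I)}

The next lemma is the main estimate of the paper.

\begin{lemma}\label{key}
Under (a) and (b), there is an operator $R$ on $\cH^{2p}$ which raises the degree by exactly two and satisfies, for any $d=O(\log^2p)$,
\[
\|\tilde W-R-R^*\|_{(d)}\to0,\qquad\|R^*R-I\|_{(d)}\to0 .
\]
In particular, $\|\tilde W\|_{(d)}\le2\|R\|_{(d)}+o(1)\le2+o(1)$.
\end{lemma}

We first deduce (I). Let $e$ be one of the $2p$ coordinate vectors, viewed as a constant random vector, and put $v_m=R^me$, which has degree $2m$. We have $R^*e=0$. For fixed $m$, the lemma shows that $\|v_m\|$ is bounded and that
\[
\tilde Wv_0=v_1+o(1),\qquad \tilde Wv_m=v_{m+1}+v_{m-1}+o(1)\quad(m\ge1),
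\]
in norm and uniformly in $e$. By induction on $k$,
\[
\tilde W^ke=\sum_{m=0}^kc_{k,m}v_m+o(1),
\]
where $c_{k,m}$ counts the walks from $0$ to $m$ with $k$ steps $\pm1$ that stay nonnegative. Indeed, the error at step $k$ has entries in $\cH_{2k}$, so it is still $o(1)$ after multiplication by $\tilde W$. Different degrees are orthogonal, and therefore
\[
\E\,e^\top\tilde W^ke=\langle e,\tilde W^ke\rangle=c_{k,0}+o(1).
\]
The number $c_{k,0}$ of Dyck paths is the $k$-th moment of $\mu$. Averaging over $e$ proves (I).

\begin{proof}[Proof of Lemma~\ref{key}]
For $i,j\le p$ and $t\le T$, write $x=(i,t+s)$ and $y=(j,t)$. These sites are distinct because $s\ge1$. With $w_x=a_x+a_x^*$, formula \eqref{split} gives
\begin{equation}\label{prod}
\xi_x\xi_y=a_x^*a_y^*+a_xa_y+a_x^*a_y+z_{xy},\qquad
z_{xy}=(a_y^*a_x+b_yb_x)+b_xw_y+w_xb_y .
\end{equation}
Define two $p\times T$ matrices and two $T\times p$ matrices by
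\begin{align*}
L_1&=T^{-1/2}(a_{it})_{i,t},& L_2&=T^{-1/2}(a_{i,t+s})_{i,t},\\
M_1&=p^{-1/2}(a_{it})_{t,i},& M_2&=p^{-1/2}(a_{i,t+s})_{t,i}.
\end{align*}
Lemma~\ref{array} applies to all four at degree $d+1$, with $\delta\to0$. Summing \eqref{prod} over $t$,
\begin{equation}\label{four}
\tilde Y=M_2^*L_1^*+L_2M_1+\sqrt{p/T}\;M_2^*M_1+Z,\qquad Z_{ij}=(pT)^{-1/2}\sum_tz_{xy}.
\end{equation}
The first two terms form the upper right block of $R+R^*$, where
\[
R=\begin{pmatrix}0&M_2^*L_1^*\\ M_1^*L_2^*&0\end{pmatrix},\qquad
R^*R=\begin{pmatrix}L_2(M_1M_1^*)L_2^*&0\\0&L_1(M_2M_2^*)L_1^*\end{pmatrix}.
\]
Lemma~\ref{array} gives $\|R^*R-I\|_{(d)}\to0$. It also shows that the third term of \eqref{four} and its adjoint are $O(\sqrt{p/T})$ in $\|\cdot\|_{(d)}$. Only $Z$ and $Z^*$ are left to bound.

Let $f,g$ be unit vectors with entries in $\cH_{d+1}$. The three parts of $z_{xy}$ have the forms $Q_y(\cdot)Q_x$, $Q_x(\cdot)Q_x$ and $Q_y(\cdot)Q_y$, so
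\begin{align*}
|\langle f_i,z_{xy}g_j\rangle|\le{}&(1+K^2)\,\|Q_yf_i\|\,\|Q_xg_j\|\\
&+2K\,\|Q_xf_i\|\,\|Q_xg_j\|+2K\,\|Q_yf_i\|\,\|Q_yg_j\| .
\end{align*}
Sum over $(i,j,t)$. By \eqref{budget}, the sums of $\|Q_yf_i\|^2$ and of $\|Q_xg_j\|^2$ are at most $d+1$. The sums of $\|Q_xf_i\|^2$ and of $\|Q_yg_j\|^2$ are at most $p(d+1)$, the factor $p$ coming from the index that does not appear. By Cauchy--Schwarz, and since $\sqrt p\le(pT)^{1/4}$ for large $p$,
\[
|\langle f,Zg\rangle|\le\frac{(d+1)\big(1+K^2+4K\sqrt p\,\big)}{\sqrt{pT}}
=O\big((pT)^{\gamma-1/4}\log^2p\big)\to0 .
\]
As $Z$ and $Z^*$ raise degrees by at most one, this bounds $\|Z\|_{(d)}$ and $\|Z^*\|_{(d)}$.
\end{proof}

\subsection{Proof of Assertion (II)}

We use a standard argument, found for example in \citet{GL}. The rank inequality \citep[Theorem~A.43]{BS} states that $\sup_u|F^B(u)-F^{B'}(u)|\le\operatorname{rank}(B-B')/n$ for symmetric $n\times n$ matrices. The inequality of \citet{M} states that a function of $p$ independent arguments, which changes by at most $c$ when one argument is changed, deviates from its mean by $\Delta$ or more with probability at most $2\exp(-2\Delta^2/(pc^2))$.

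Take as arguments the $p$ rows $(\veps_{it})_{t\le T+s}$. Changing the $i$-th one affects only row $i$ and column $i$ of $Y$, so it changes $W$ by a matrix of rank at most $4$. Integrating by parts, we see that $\int\varphi\,dF^W$ changes by at most $c=2\|\varphi'\|_{L^1}/p$. The deviation probabilities are therefore exponentially small in $p$, and (II) follows from the Borel--Cantelli lemma. This proves Theorems~\ref{bulk} and~\ref{bulkA}.

\section{Convergence of the largest eigenvalue of $A$}\label{largest}

Write $\|\cdot\|_{op}$ for the largest singular value of a real matrix.

\begin{theorem}\label{edge}
Let the array $(\veps_{it})_{i,t\ge1}$ satisfy (a), with $\sup_{i,t}\E|\veps_{it}|^{4+\nu}<\infty$ for some $\nu>0$, and assume (b). Then $\|Y\|_{op}\to2$ almost surely. Equivalently, $\lambda_{\max}(A)\to4$ almost surely.
\end{theorem}

The upper bound requires moments of growing order, which Lemma~\ref{key} already covers.

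\begin{proposition}\label{largek}
Under (a) and (b), with $k=\lceil\log^2p\rceil$, we have $\E\tr\tilde A^k\le p\,(4+o(1))^k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{edge}]
Choose $1/(4+\nu)<\gamma<1/4$ in \eqref{trunc}. For $\Delta>0$, the proposition and Markov's inequality give
\[
\PP\big(\|\tilde Y\|_{op}^2>4+\Delta\big)\le p\left(\frac{4+o(1)}{4+\Delta}\right)^k,
\]
which is summable in $p$. Appendix~\ref{appB} shows that $\|Y-\tilde Y\|_{op}\to0$ almost surely. Hence $\limsup\|Y\|_{op}\le2$ almost surely. Since $2$ lies in the support of $G$, Theorem~\ref{bulk} gives $\liminf\|Y\|_{op}\ge2$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{largek}]
Each multiplication by $\tilde W$ raises degrees by at most two. Summing over the $2p$ coordinate vectors $e$ and using Lemma~\ref{key} with $d=2k$,
\[
2\,\E\tr\tilde A^k=\E\tr\tilde W^{2k}=\sum_e\|\tilde W^ke\|^2\le2p\,\|\tilde W\|_{(2k)}^{2k}\le2p\,(2+o(1))^{2k}.\qedhere
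\]
\end{proof}

\begin{remark}
Proposition~3.1 in the arXiv version of \citet{WY15} asks for $k/\log p\to\infty$ and $kp/T\to0$. Such a $k$ exists only if $p\log p/T\to0$. The proof above covers the whole regime \eqref{regime}.
\end{remark}

\begin{remark}
Suppose that the array is allowed to change with $p$, the moment conditions being uniform. Theorem~\ref{bulk} and its proof are unchanged. Theorem~\ref{edge} holds in probability, since the chance that some entry exceeds $K/2$ is $O(pTK^{-4-\nu})\to0$.

Almost sure convergence in Theorem~\ref{edge} can fail in this setting, which is why the theorem concerns a single array. Take independent arrays for different large $p$, and $T=\lceil p^{4/3}\rceil$. Let the entries be symmetric, of modulus $10\sqrt T$ with probability $T^{-5/2}$ and of modulus $c_p$ otherwise, where $c_p\to1$ makes the variance $1$. The fifth moments are bounded. With probability asymptotic to $1/p$, some entry $\veps_{it}$ with $s<t\le T+s$ is large. Reversing its sign changes each $Y_{ij}$, $j\ne i$, by at least $20c_p/\sqrt p$, so for large $p$ one of the two signs gives $\|Y\|_{op}\ge9$. By the second Borel--Cantelli lemma, almost surely $\|Y\|_{op}\ge9$ infinitely often.
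\end{remark}

\appendix

\section{Justification of the truncation in Section~\ref{lsd}}\label{appA}

Fix $i,j$, and put $x=(i,t+s)$, $y=(j,t)$ as before. The variables
\[
D_t=\veps_x\veps_y-\xi_x\xi_y=(\veps_x-\xi_x)\veps_y+\xi_x(\veps_y-\xi_y)
\]
are orthogonal, because $D_t$ has mean zero given all entries with time index less than $t+s$. By independence and \eqref{xi}, $\E D_t^2\le4\eta$. Thus $\E(Y_{ij}-\tilde Y_{ij})^2\le4\eta/p$.

The Hoffman--Wielandt inequality \citep{HW} states that the ordered eigenvalues of symmetric matrices satisfy $\sum_l(\lambda_l(B)-\lambda_l(B'))^2\le\tr(B-B')^2$. With Cauchy--Schwarz, it gives
\[
\E\Big|\int\varphi\,dF^W-\int\varphi\,dF^{\tilde W}\Big|
\le\|\varphi'\|_\infty\Big(\frac1{2p}\E\tr(W-\tilde W)^2\Big)^{1/2}
\le2\|\varphi'\|_\infty\sqrt\eta\to0 .
\]

\section{Justification of the truncation in Section~\ref{largest}}\label{appB}

Let $C=\sup_{i,t}\E|\veps_{it}|^{4+\nu}$. Since $\gamma(4+\nu)>1$,
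\[
\sum_{i,t\ge1}\PP\big(|\veps_{it}|>(it)^\gamma\big)\le C\sum_{i,t\ge1}(it)^{-\gamma(4+\nu)}<\infty .
\]
So, almost surely, $|\veps_{it}|\le(it)^\gamma$ with finitely many exceptions. As $K\to\infty$, for all large $p$ we then have $|\veps_x|\le K/2$ at every site $x$. In that case
\[
|\veps_x-\xi_x|=\big|\E\,\veps_x\one_{\{|\veps_x|>K/2\}}\big|\le C(K/2)^{-3-\nu},
\]
and the variables $D_t$ of Appendix~\ref{appA} are $O(K^{-2-\nu})$, uniformly in $i,j,t$. Therefore
\[
\|Y-\tilde Y\|_{op}\le p\max_{i,j}|Y_{ij}-\tilde Y_{ij}|=O\big(\sqrt{pT}\,K^{-2-\nu}\big)\to0,
\]
because $\gamma(2+\nu)>(2+\nu)/(4+\nu)>1/2$.

\end{document}
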